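# Convergence in distribution of plug-in estimators of monotone functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much differentiability is needed to estimate a functional that is monotone with respect to stochastic dominance. An expansion in the Hellinger distance $H$ with remainder $O(H/\log(1/H))$ makes the plug-in estimator efficient and the bootstrap consistent, with no further assumption. With any larger remainder, a root-$n$ consistent estimator need not exist. When the tails have a negligible effect, Gâteaux differentiability alone is necessary and sufficient for a Gaussian limit jointly with the empirical process. We deduce an explicit criterion of this kind for the changes-in-changes estimator.

## 1 Main results and discussion

Let $\{(X_{1i},\dots,X_{ki})\}_{i=1}^\infty$ be independent and identically distributed random vectors with marginal cumulative distribution functions (cdfs) $F=(F_1,\dots,F_k)$. We may write $X_{ji}=Q_j(U_{ji})$, where $Q_j$ is the quantile function (qf) for $F_j$ and $U_{ji}$ is uniform on $(0,1)$. Let $\mathbb F_n$ and $\mathbb G_n$ be the tuples of marginal empirical cdfs of the $X_{ji}$ and the $U_{ji}$, $i\le n$. Operations on tuples are componentwise, so $\mathbb F_n=\mathbb G_n\circ F$. Let $I$ be the identity map and put $\alpha_n=\sqrt n(\mathbb G_n-I)$.

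A functional $T$ of $k$ cdfs is *monotone* if there are signs $s_j\in\{-1,1\}$ such that
$$s_jF_j\le s_j\tilde F_j\ \text{ for all }j\quad\Longrightarrow\quad T(F)\le T(\tilde F).$$
Examples include means, quantiles, L-functionals with nonnegative weights, law-invariant risk measures, the percentile–percentile (P–P) curve $F_1\circ Q_2$, and longer compositions of cdfs and qfs from distinct samples. We assume that $T$ is defined at the empirical and bootstrap cdfs and wherever our hypotheses evaluate it, and that the resulting statistics are measurable.

Beare and Kaji (2026a,b) found exact conditions for convergence of the plug-in estimator $T(\mathbb F_n)$ for two such functionals, the P–P curve and the qf. We study the whole class. The question is whether the existence of an influence function, which is essentially necessary for regular estimation (van der Vaart, 1991), is also sufficient.

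A *modulus* is a continuous concave function $\eta:[0,\infty)\to[0,\infty)$ that vanishes at zero and nowhere else. Define the Hellinger distance $H$ between $\tilde F$ and $F$ by $H^2=\sum_j\int((d\tilde F_j/dF_j)^{1/2}-1)^2\,dF_j$. A real-valued $T$ is *$\eta$-differentiable* at $F$ if there are mean-zero functions $\varphi_j\in L^2(F_j)$ such that, for each $B<\infty$,
$$T(\tilde F)-T(F)-\sum_j\int\varphi_j\,d\tilde F_j=O(H\eta(H))\quad\text{as }H\to0,\tag{1}$$
uniformly over $\tilde F$ with $d\tilde F_j/dF_j\le B$ for all $j$. Let $\mathcal M$ be the set of cdfs on $[0,1]$ with a density between $1/2$ and $2$.

**Theorem 1.** *For a modulus $\eta$, the following are equivalent.*

*(a) $\eta(x)=O(1/\log(1/x))$ as $x\downarrow0$.*

*(b) Whenever a monotone $T$ is $\eta$-differentiable at $F$,*
$$T(\mathbb F_n)-T(F)=\frac1n\sum_{i=1}^n\sum_{j=1}^k\varphi_j(X_{ji})+o_p(n^{-1/2}).\tag{2}$$

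*(c) Whenever a monotone $T$ is $\eta$-differentiable at every $F\in\mathcal M$, there is an estimator that is root-$n$ consistent for $T(F)$ at every $F\in\mathcal M$.*

Expansion (2) says that the plug-in estimator attains the nonparametric information bound. It requires no smoothness of $F$, no entropy condition, and no moment of $\varphi_j$ beyond the second. When $F$ is continuous, (1) does not even refer to the values of $T$ at discrete distributions.

Monotonicity is essential. The functional $\int f^2$ of a bounded density $f$ satisfies (1) with remainder $O(H^2)$, yet no estimator of it is root-$n$ consistent at all such densities (Ritov and Bickel, 1990).

The logarithm in Theorem 1 comes from the tails. If their effect is negligible, no rate is needed, and we obtain a criterion for each individual functional. We now allow $T$ to take values in a separable Banach lattice $\mathbb L$, such as $\mathbb R$ or $L^p[0,1]$ with $1\le p<\infty$.

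Fix $\gamma\in(0,1/2)$ and put $w(u)=(u(1-u))^\gamma$. Let $\mathbb D$ be the space of $k$-tuples of functions on $(0,1)$ with finite norm $\|f\|_w=\max_j\sup|f_j|/w$. Let $\mathcal H$ consist of the smooth, compactly supported tuples, and let $\mathbb C$ be its closure in $\mathbb D$. By the Čibisov–O'Reilly theorem (see Shorack and Wellner, 1986), $\alpha_n\rightsquigarrow\mathcal B$ in $\mathbb D$, where $\mathcal B$ is a jointly Gaussian tuple of Brownian bridges with paths in $\mathbb C$. Convergence in distribution ($\rightsquigarrow$) is as in van der Vaart and Wellner (2023).

Whenever $I+f/\sqrt n$ is a tuple of cdfs, define
$$D_nf=\sqrt n\,\big[T((I+f/\sqrt n)\circ F)-T(F)\big].$$
Thus $D_n\alpha_n=\sqrt n(T(\mathbb F_n)-T(F))$. We use three definitions.

- $T$ has *negligible tails* at $F$ if, for each $B<\infty$,
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\,\sup\big\{\|D_nf-D_ng\|:\|f\|_w,\|g\|_w\le B,\ f=g\text{ on }[\delta,1-\delta]\big\}=0.\tag{3}$$
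- $T$ is *differentiable* at $F$ if $D_nh\to T'h$ for each $h\in\mathcal H$, with $T'$ linear.
- An estimator $S_n$ is *regular* if $(\alpha_n,\sqrt n(S_n-T(F)))$ converges in distribution and, under sampling from $F^{n,h}=(I+h/\sqrt n)\circ F$, the sequence $\sqrt n(S_n-T(F^{n,h}))$ has the same limit law for every $h\in\mathcal H$.

**Theorem 2.** *Let $T$ be monotone with negligible tails at $F$, and let the $k$ samples be independent. The following are equivalent.*

*(a) $T$ is differentiable at $F$.*

*(b) $(\alpha_n,\sqrt n(T(\mathbb F_n)-T(F)))$ has a centered Gaussian limit in distribution.*

*(c) $T$ admits a regular estimator at $F$.*

For these functionals, therefore, the plug-in estimator succeeds whenever any regular estimator does. Condition (3) holds if $T$ is Lipschitz for the uniform norm. It also holds for trimmed functionals, however irregular. Theorem 1 shows that it cannot be dropped.

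Consider the P–P curve $R=F_1\circ Q_2$, which is a Lipschitz map from the uniform norm into $L^1[0,1]$. At $(I+th)\circ F$ it equals $(I+th_1)\circ R\circ(I+th_2)^{-1}$. Its difference quotients converge as distributions to $h_1(R)\,du-h_2\,dR$. They converge in $L^1$ for all $h$ exactly when $R$ is absolutely continuous, which is the condition of Beare and Kaji (2026a). For this particular functional their necessity theorem is stronger than ours, since it allows any limit law and any copula.

For real-valued functionals, failure of differentiability is exceptional. Choose $h^{1},h^{2},\ldots\in\mathcal H$ with dense span in $\mathbb C$, each having a single nonzero component, which is nonnegative. Scale them so that the derivatives of $h^{i}$ up to order $i$ are bounded by $2^{-i-1}$. For $z\in[-1,1]^{\mathbb N}$ put $F^z=(I+\sum_iz_ih^{i})\circ F$.

**Corollary 1.** *Let $T$ be real-valued and monotone, with negligible tails at every $F^z$, and let $z\mapsto T(F^z)$ be Borel measurable. For almost every $z$ under the product of uniform measures, the plug-in estimator is asymptotically normal at $F^z$ and the bootstrap is consistent.*

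The result of Beare and Kaji (2026a) shows that this fails in $L^1[0,1]$, because a singular component of the P–P curve survives each of these perturbations.

The usual route to (2) is Hadamard differentiability in a norm for which the empirical process converges. This is verified case by case. The converses of Dümbgen (1993) and Fang and Santos (2019) assume a directional Hadamard derivative, whereas Theorem 2 obtains the derivative from the limit law.

Several of our tools have precedents. Differentiability of monotone functions on ordered spaces is studied by Chabrillac and Crouzeix (1987) and Borwein, Burke and Lewis (2004), and Lemma 3 adapts a sandwich argument familiar in that setting. The step from (c) to (a) in Theorem 2 follows van der Vaart (1991).

The work closest to Theorem 1 is that of Guo, Huang and Zhang (2019) and Guo, Huang, Tang and Zhang (2021). They bound an empirical cdf by a cdf close to the truth in an information distance, and obtain rates up to logarithms for monotone optimization problems. A limit law needs an enclosure that follows the empirical cdf to within $o(n^{-1/2})$, which we construct in Lemma 1. The difficulty that square-integrable tails cause for centering is known from the rank statistics of Hájek (1968) and Hoeffding (1973). Our lower bound constructs a least favorable functional, as Koltchinskii and Zhilova (2021) do in Gaussian models, and uses a random coding argument of the type in Han and Verdú (1993).

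Section 2 proves the sufficiency assertions and Corollary 1. Section 3 proves the necessity assertions. Section 4 treats changes-in-changes. Throughout, $C$ denotes a finite constant that may change between appearances.

## 2 Sufficiency of differentiability

Let $\mathbb F_n^*=\mathbb G_n^*\circ F$ be the marginal empirical cdfs of $n$ vectors drawn with replacement from the sample. Suppose $D_n\alpha_n\rightsquigarrow\xi$. The bootstrap is *consistent* if
$$\mathbb E^*\phi\big(\sqrt n(T(\mathbb F_n^*)-T(\mathbb F_n))\big)\to\mathbb E\phi(\xi)$$
in probability for every bounded Lipschitz $\phi$, where $\mathbb E^*$ is expectation given the sample. The next theorem allows arbitrary dependence among the $k$ components.

**Theorem 3 (Sufficiency).** *Let $T$ be monotone.*

*(i) If $T$ is $\eta$-differentiable at $F$ and $\eta(x)=O(1/\log(1/x))$, then (2) holds.*

*(ii) If $T$ is differentiable with negligible tails at $F$, then $(\alpha_n,D_n\alpha_n)\rightsquigarrow(\mathcal B,T'\mathcal B)$.*

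*In both cases the bootstrap is consistent.*

We write the proofs in this section and the next for $s_1=\dots=s_k=1$. If $s_j=-1$, exchange upper and lower bounds in component $j$.

We first enclose an empirical cdf between two cdfs with densities. For each $n$, take a nonrandom grid $0=u_0<\dots<u_N=1$ with cell lengths $\ell_i=u_i-u_{i-1}$. Call these grids *admissible* if $\ell_1=\ell_N=1/n\le\ell_i$ for all $i$, and if the ratios of adjacent lengths and the sums $\sum_i(n\ell_i)^{-2}$ are bounded uniformly in $n$. Put $\omega(u)=\sqrt{\ell_i}$ on cell $i$ for $1<i<N$, and $\omega(u)=\sqrt n\,(u\wedge(1-u))$ on the two end cells.

**Lemma 1 (Enclosure).** *Let $\hat G$ be a component of $\mathbb G_n$ or $\mathbb G_n^*$. Let the grids be admissible, and let $\nu$ be a measure on $(0,1)$ with $\int u(1-u)\,d\nu<\infty$. There are random cdfs $G^-\le\hat G\le G^+$ on $[0,1]$, with densities $g^\pm$, such that*
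$$\|g^\pm\|_\infty=O_p(1),\qquad\|g^\pm-1\|_2=O_p\big(\sqrt{N/n}\big),\qquad\sqrt n\int(G^+-G^-)\,d\nu=O_p\Big(\int\omega\,d\nu\Big).$$

*Proof.* We use two properties of $\hat G$. The first is that, for $\ell=b-a$,
$$\mathbb E\sup_{a\le u\le b}|\hat G(u)-\hat G(a)-(u-a)|^4\le C(\ell^2/n^2+\ell/n^3).\tag{4}$$
The second is that
$$\Xi=1+\sup_u\frac{\hat G(u)}u+\sup_u\frac{1-\hat G(u)}{1-u}=O_p(1).$$

A uniform empirical cdf has stationary increments, and $(\hat G(u)-u)/(1-u)$ is a martingale. Doob's inequality and the binomial fourth moment give (4) for $\ell\le1/2$, and hence for all $\ell$. The second property is Daniels' theorem (Shorack and Wellner, 1986). A bootstrap empirical cdf is distributed as the composition of two independent uniform empirical cdfs. It inherits the second property directly, and (4) by conditioning on the inner cdf.

Put $\delta_1=\delta_N=\Xi/n$, and for $1<i<N$ put
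$$\delta_i=2\sup_{u_{i-1}\le u\le u_i}|\hat G(u)-\hat G(u_{i-1})-(u-u_{i-1})|.$$
Let $\bar G$ interpolate $\hat G$ linearly between grid points. Let $\Delta$ be linear between grid points, with $\Delta(0)=\Delta(1)=0$ and $\Delta(u_i)=\delta_i+\delta_{i+1}$ for $0<i<N$.

On an interior cell, $|\hat G-\bar G|\le\delta_i\le\Delta$. On the first cell, $|\hat G(u)-\bar G(u)|\le\Xi u\le\Delta(u)$, and the last cell is similar. Hence $A^\pm=\bar G\pm\Delta$ satisfy $A^-\le\hat G\le A^+$.

Put $\zeta_i=\sqrt{n/\ell_i}\,(\delta_{i-1}+\delta_i+\delta_{i+1})$, with $\delta_0=\delta_{N+1}=0$. On cell $i$,
$$|(A^\pm)'-1|\le\frac{C\zeta_i}{\sqrt{n\ell_i}},\qquad\sqrt n\,(A^+-A^-)\le C\zeta_i\,\omega.$$
In particular,
$$\|(A^\pm)'-1\|_\infty^4\le C\sum_i\frac{\zeta_i^4}{(n\ell_i)^2},\qquad\|(A^\pm)'-1\|_2^2\le\frac Cn\sum_i\zeta_i^2.$$
For each $B$, admissibility and (4) bound $\mathbb E[\zeta_i^4\mathbf 1(\Xi\le B)]$ uniformly in $i$ and $n$. Markov's inequality now gives the three asserted bounds with $A^\pm$ in place of $G^\pm$.

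The functions $A^\pm$ need not be monotone, so define
$$G^+(u)=\min_{v\ge u}A^+(v),\qquad G^-(u)=\max_{v\le u}A^-(v).$$
Since $\hat G$ is nondecreasing, $A^-\le G^-\le\hat G\le G^+\le A^+$, and $G^\pm$ are cdfs. Each is obtained from $A^\pm$ by replacing its derivative with its average, zero, on finitely many intervals. By Jensen's inequality the bounds are preserved. ∎

*Proof of Theorem 3(i).* Put $\psi_j=\varphi_j\circ Q_j$. Suppose $G_j$ has density $g_j\le B$. The likelihood ratio of $G_j\circ F_j$ to $F_j$ is the conditional expectation of $g_j(U)$ given $Q_j(U)$, for uniform $U$. It is therefore bounded by $B$, and $H\le x=\sum_j\|g_j-1\|_2$. Thus (1) gives
$$T(G\circ F)-T(F)=\sum_j\int\psi_j\,dG_j+O(x\eta(x)).\tag{5}$$

Apply (5) to $G=I+th$, with $h\in\mathcal H$ nonnegative, and let $t\downarrow0$. Monotonicity gives $\sum_j\int\psi_jh_j'\ge0$. Hence each $\psi_j$ has a nonincreasing left-continuous version, which we use from now on.

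Let $\nu_j=-d\psi_j$ and $\nu=\sum_j\nu_j$. Integrability of $\psi_j$ gives $\int u(1-u)\,d\nu<\infty$. By Fubini's theorem,
$$\int\psi_j\,dG_j=\int(G_j-I)\,d\nu_j\tag{6}$$
whenever $G_j$ has a bounded density or has finite support in $(0,1)$.

For $l\ge1$ define
$$a_l=2^{-l/2}\,\nu\{u:2^{-l-1}<u\wedge(1-u)\le2^{-l}\}.$$
Because the $\psi_j$ are monotone and square integrable, $\sum_la_l^2<\infty$. The Cauchy–Schwarz inequality, applied to tails of this series, gives $\sum_{l\le L}a_l=o(\sqrt L)$. We can therefore choose positive integers $m=m_n$ with
$$m=o(\log n),\qquad m^{-1/2}\sum_{l\le\log_2n}a_l\to0.\tag{7}$$

Start from $u_1=1/n$ and set
$$u_{i+1}=u_i+\max\{\sqrt{u_i/n},\,u_i/m\}$$
until a point $u_*>1/8$ is reached. Reflect these points about $1/2$, and divide $[u_*,1-u_*]$ into $m$ equal cells. During the recursion,
$$(1+1/m)u_i\le u_{i+1}\le2u_i,\qquad\sqrt{nu_{i+1}}\ge\sqrt{nu_i}+1/3.$$
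The first pair of inequalities bounds the ratios of adjacent lengths and gives $N=O(m\log n)=o(\log^2n)$. The last inequality gives $n\ell_{i+1}\ge i/3$. So the grids are admissible for large $n$.

For $1/n\le u\le1/2$ we have $\omega(u)\le C(\sqrt{u/m}+(u/n)^{1/4})$, and a symmetric bound holds above $1/2$. Therefore
$$\int\omega\,d\nu\le\frac C{\sqrt m}\sum_{l\le\log_2n}a_l+C\sum_{l\ge1}a_l\min\{(2^l/n)^{1/4},(n/2^l)^{1/2}\}.$$
The first term tends to zero by (7). The second tends to zero because $a_l\to0$ and the weights decay geometrically away from $l=\log_2n$.

Let $\hat G$ be $\mathbb G_n$ or $\mathbb G_n^*$, and apply Lemma 1 to each component. Monotonicity places $T(\hat G\circ F)$ between $T(G^-\circ F)$ and $T(G^+\circ F)$. By (5) and (6),
$$\sqrt n\,\Big|T(\hat G\circ F)-T(F)-\sum_j\int\psi_j\,d\hat G_j\Big|=O_p\Big(\int\omega\,d\nu+\sqrt N\,\eta\big(\sqrt{N/n}\big)\Big).$$
The last term is $O(\sqrt N/\log n)=o(1)$. Taking $\hat G=\mathbb G_n$ proves (2).

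Subtracting the expansions for $\mathbb G_n^*$ and $\mathbb G_n$ shows that the bootstrap statistic is a centered and scaled bootstrap mean, plus $o_p(1)$. The summands have finite variance, so consistency follows from Bickel and Freedman (1981). ∎

Part (ii) rests on two deterministic lemmas. Arguments of $D_n$ are always understood to lie in its domain.

**Lemma 2 (Comparison).** *Let $T$ be monotone with negligible tails at $F$. For all $B,\epsilon>0$ there is $\delta>0$ such that the following holds for all large $n$. If $f^-,f,f^+$ have norm at most $B$ and $f^-\le f\le f^+$ on $[\delta,1-\delta]$, then*
$$\|D_nf-y\|\le\|D_nf^--y\|+\|D_nf^+-y\|+\epsilon\quad\text{for all }y\in\mathbb L.$$

*Proof.* Maxima and minima of cdfs are cdfs, and $D_n(f\wedge f^-)\le D_nf\le D_n(f\vee f^+)$. In a Banach lattice this implies
$$\|D_nf-y\|\le\|D_n(f\wedge f^-)-y\|+\|D_n(f\vee f^+)-y\|.$$
On $[\delta,1-\delta]$ we have $f\wedge f^-=f^-$ and $f\vee f^+=f^+$. Now apply (3). ∎

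**Lemma 3 (Hadamard differentiability).** *Let $T$ be monotone with negligible tails at $F$. Suppose $D_nh\to T'h$, with $T'$ linear, on a subspace $\mathcal H_0\subseteq\mathcal H$ that is dense in $\mathbb C$. Then $T'$ extends continuously to $\mathbb C$, and $D_nf_n\to T'f$ whenever $f_n\to f\in\mathbb C$.*

*Proof.* Take $\delta$ from Lemma 2 with $B=2$ and $\epsilon=1$. By density there is $g\in\mathcal H_0$ with $\|g\|_w\le2$ whose components exceed $w$ on $[\delta,1-\delta]$. Apply Lemma 2 with $f^\pm=\pm g$ and $y=0$. This gives $\|T'h\|\le2\|T'g\|+1$ for all $h\in\mathcal H_0$ with $\|h\|_w\le1$. So $T'$ is bounded.

Now let $f_n\to f\in\mathbb C$ and $\epsilon\in(0,1)$. Take $\delta$ from Lemma 2 with $B=\|f\|_w+1$. Choose $h^\pm\in\mathcal H_0$ within $\epsilon$ of $f$ such that $h^-<f<h^+$ on $[\delta,1-\delta]$. For large $n$ these inequalities also hold with $f_n$ in place of $f$. Lemma 2 gives
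$$\limsup_n\|D_nf_n-T'f\|\le(2\|T'\|+1)\epsilon.$$
Let $\epsilon\downarrow0$. ∎

*Proof of Theorem 3(ii).* The convergence follows from Lemma 3 and the extended continuous mapping theorem (van der Vaart and Wellner, 2023, Theorem 1.11.1).

Take two conditionally independent bootstrap samples. Their empirical processes, centered at $\mathbb G_n$, converge in $\mathbb D$ jointly with $\alpha_n$ to three independent copies of $\mathcal B$ (Giné and Zinn, 1990; Bücher and Kojadinovic, 2019). By Lemma 3 and linearity, the two bootstrap statistics converge jointly to independent copies of $T'\mathcal B$. The conditional expectation in the definition of consistency therefore has mean tending to $\mathbb E\phi(T'\mathcal B)$ and variance tending to zero. ∎

With independent samples, Le Cam's third lemma gives $\alpha_n\rightsquigarrow\mathcal B+h$ when the $U_{ji}$ have cdfs $I+h_j/\sqrt n$. Lemma 3 then gives $D_n\alpha_n-D_nh\rightsquigarrow T'\mathcal B$, so the plug-in estimator is regular. Thus (a) implies both (b) and (c) in Theorem 2.

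*Proof of Corollary 1.* Fix $m$ and the coordinates $z_i$ with $i>m$. Then $T(F^z)$ is monotone in each of $z_1,\dots,z_m$, and hence totally differentiable in these coordinates almost everywhere (Chabrillac and Crouzeix, 1987). By monotonicity, differentiability can be tested along rational increments, so it defines a Borel set of $z$. By Fubini's theorem it holds for all $m$ at almost every $z$.

Put $G=I+\sum_iz_ih^i$. Its components are smooth, with slopes in $[1/2,3/2]$. A change in $z_i$ perturbs $F^z$ in the direction $h^i\circ G^{-1}\in\mathcal H$. These directions have dense span, since composition with $G^{-1}$ is an isomorphism of $\mathbb C$. Lemma 3 and Theorem 3(ii) now apply at $F^z$. ∎

## 3 Necessity of the logarithmic rate and of differentiability

In Theorem 1 we have shown that (a) implies (b), and (b) clearly implies (c). The next result completes the equivalence.

**Theorem 4 (Necessity of the logarithmic rate).** *Suppose $\limsup_{x\downarrow0}\eta(x)\log(1/x)=\infty$. There is a monotone $T$, $\eta$-differentiable at every $F\in\mathcal M$, with the following property. For every estimator $S_n$ there is an $F\in\mathcal M$ such that*
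$$\limsup_{n\to\infty}\mathbb P_F\big(\sqrt n\,|S_n-T(F)|>B\big)\ge1/2\quad\text{for all }B<\infty.$$

The functional will measure the distance to a set of perturbations that the data cannot distinguish from a second, distant set. The following lemma supplies the two sets.

**Lemma 4.** *Let $N\ge64$, and let $e_1,\dots,e_N$ be orthonormal mean-zero functions on $[0,1]$. For $\sigma\in\{-1,1\}^N$ and independent uniform $U_1,\dots,U_n$, put*
$$\pi_\sigma=\frac1{8\sqrt n}\sum_{i=1}^N\sigma_ie_i,\qquad L_\sigma=\prod_{r=1}^n(1+\pi_\sigma(U_r)).$$
*There are two finite lists $A^0,A^1$ of sign vectors such that each member of $A^0$ differs from each member of $A^1$ in more than $N/4$ coordinates, and the averages $L^0,L^1$ of $L_\sigma$ over the lists satisfy $\mathbb E|L^0-L^1|\le2e^{-N/128}$.*

*Proof.* Draw $M=\lceil e^{N/32}\rceil$ members of each list independently and uniformly. By Hoeffding's inequality, separation fails with probability at most $M^2e^{-N/8}\le4e^{-N/16}<1/2$.

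For every $\sigma$ we have $\mathbb EL_\sigma^2=(1+N/(64n))^n\le e^{N/64}$. Hence the mean of $\mathbb E(L^0-L^1)^2$ over the random lists is at most $2e^{N/64}/M\le2e^{-N/64}$. With probability at least $1/2$, therefore, $\mathbb E(L^0-L^1)^2\le4e^{-N/64}$. Some pair of lists has both properties. ∎

*Proof of Theorem 4.* Fix a smooth function $e$, compactly supported in $(0,1)$, with $\int e=\int ue(u)\,du=0$ and $\int e^2=1$. By hypothesis $K\eta(4^{-K})$ is unbounded over the positive integers. Choose integers $K_l\ge64^l$, $l\ge1$, such that
$$K_{l+1}\ge2K_l,\qquad K_l\,\eta(4^{-K_l})\ge64^l,\qquad\|e\|_\infty\sqrt{K_l}\,2^{-K_l}\le4.$$
Define
$$n_l=16^{K_l},\quad\tau_l=n_l^{-1/2},\quad m_l=\lceil K_l/64^l\rceil,\quad N_l=m_lK_l,\quad\epsilon_l=32^l/K_l,\quad\lambda_l=\epsilon_l/\sqrt{N_l}.$$
Then $m_l\le K_l$, and
$$\epsilon_l\le2^{-l}\eta(\tau_l),\qquad\epsilon_lm_l\le2^{1-l},\qquad\epsilon_l\sqrt{N_l}\ge4^l.\tag{8}$$

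*Construction.* The intervals $J_l=(4^{-K_l},2^{-K_l}]$ are disjoint, and $J_l$ is a union of $K_l$ intervals of the form $(2^{-r-1},2^{-r}]$. Divide each of these into $m_l$ equal cells. On a cell $(a,a+\ell]$ place the function $\ell^{-1/2}e((u-a)/\ell)$. This gives orthonormal functions $e_{l,1},\dots,e_{l,N_l}$ supported in $J_l$. Let $A_l^0,A_l^1$ and $\pi_{l,\sigma}$ be given by Lemma 4 with $n=n_l$.

For $z\in\mathbb R^{N_l}$ define
$$\Psi_l(z)=\lambda_l\,\mathbb E\min_{\sigma\in A_l^0}\Big\|z+\frac{\tau_l}{128}W-\frac{\tau_l}8\sigma\Big\|_{\ell^1},$$
where $W$ is a standard normal vector. This function is $\lambda_l$-Lipschitz for the $\ell^1$ norm, and hence $\epsilon_l$-Lipschitz for the Euclidean norm. Gaussian integration by parts bounds its second derivative in any unit direction by $128\epsilon_l/\tau_l$. Consequently
$$|\Psi_l(z+y)-\Psi_l(z)-\nabla\Psi_l(z)\cdot y|\le64\epsilon_l|y|\min\{1,|y|/\tau_l\}\le64\cdot2^{-l}|y|\,\eta(|y|).\tag{9}$$
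The second inequality uses (8) and the concavity of $\eta$.

Let $p=\lambda_l\|e'\|_\infty\ell^{-3/2}$ on each cell of length $\ell$ in $J_l$, and let $p=0$ outside $\bigcup_lJ_l$. On such a cell $u\le2m_l\ell$. By (8),
$$\int_0^1u^2p(u)^2\,du\le4\|e'\|_\infty^2\sum_l\epsilon_l^2m_l^2<\infty.$$
Hardy's inequality shows that $\psi(u)=\int_u^1p$ is square integrable.

Let $z_l(F)$ have coordinates $\int e_{l,i}\,dF=-\int e_{l,i}'(F-I)\,du$. For cdfs on $[0,1]$ with $\int|F-I|p<\infty$, define
$$T(F)=\int_0^1(F-I)\,p\,du+\sum_l\big[\Psi_l(z_l(F))-\Psi_l(0)\big].$$
The domain includes all cdfs with bounded densities and all cdfs with finite support in $(0,1)$.

*Monotonicity and differentiability.* By the choice of $p$,
$$|\Psi_l(z_l(\tilde F))-\Psi_l(z_l(F))|\le\int_{J_l}|\tilde F-F|\,p\,du.$$
So the series converges, and $F\le\tilde F$ implies $T(F)\le T(\tilde F)$.

Let $F\in\mathcal M$ and $d\tilde F/dF\le B$. Let $x$ be the $L^2$ distance between their densities, so that $x\le CH$. Put
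$$\varphi=\psi+\sum_{l,i}\partial_i\Psi_l(z_l(F))\,e_{l,i}.$$
This is square integrable because $\sum_l\epsilon_l^2<\infty$. Bessel's inequality and (9) give
$$\Big|T(\tilde F)-T(F)-\int\varphi\,d(\tilde F-F)\Big|\le64\,x\,\eta(x).$$
Thus (1) holds after $\varphi$ is centered.

*Failure of every estimator.* Independently for each $l$, choose one of $A_l^0,A_l^1$ by a fair coin, and choose $\sigma_l$ uniformly from that list. Let $F$ have density $1+\sum_l\pi_{l,\sigma_l}$. Cells in $J_l$ have length at least $4^{-K_l}/K_l$, so $|\pi_{l,\sigma_l}|\le1/2$ and $F\in\mathcal M$.

The function $\psi$ is affine on each cell, and hence orthogonal to every $e_{l,i}$. Therefore
$$T(F)=\sum_l\big[\Psi_l(\tau_l\sigma_l/8)-\Psi_l(0)\big].$$
Since $\mathbb E\|W\|_{\ell^1}\le N_l$, the value $\Psi_l(\tau_l\sigma/8)$ is at most $\lambda_l\tau_lN_l/128$ for $\sigma\in A_l^0$. By separation it is at least $7\lambda_l\tau_lN_l/128$ for $\sigma\in A_l^1$. By (8), the gap exceeds $4^l\tau_l/32$.

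Condition on all $\sigma_r$ with $r\ne l$. An estimate of $T(F)$ with error at most $4^l\tau_l/64$ then identifies the list from which $\sigma_l$ was drawn.

Take $1+\sum_{r\ne l}\pi_{r,\sigma_r}$ as a reference density. It equals one on $J_l$. Under it, the likelihood ratios of the two mixtures for $n_l$ observations therefore have the joint law of $(L^0,L^1)$ in Lemma 4. Every test between the lists has average error probability at least $\frac12-\frac14\mathbb E|L^0-L^1|$. Averaging over the random $F$,
$$\mathbb E\,\mathbb P_F\big(\sqrt{n_l}\,|S_{n_l}-T(F)|>4^l/64\big)\ge\tfrac12-\tfrac12e^{-N_l/128}.$$
By the reverse Fatou lemma, these probabilities have limit superior at least $1/2$ for some fixed $F$. ∎

The next result completes Theorem 2.

**Theorem 5 (Necessity of differentiability).** *In the setting of Theorem 2, each of (b) and (c) implies (a).*

*Proof.* For $h\in\mathcal H$ put $Z_h=-\sum_j\int h_j''\mathcal B_j\,du$. The bridges are independent, so $\mathbb E[Z_h\mathcal B]=h$.

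Assume (b), with limit $(\mathcal B,\xi)$, and define the linear map $\Lambda h=\mathbb E[Z_h\xi]$. The point $(h,\Lambda h)$ belongs to the Cameron–Martin space of $(\mathcal B,\xi)$, and hence to the support of its law (Bogachev, 1998, Theorem 3.6.1). By the portmanteau theorem, each neighborhood of this point contains a realization of $(\alpha_n,D_n\alpha_n)$ for all large $n$. Thus for each $h\in\mathcal H$ there is a nonrandom sequence with
$$f_n\to h,\qquad D_nf_n\to\Lambda h.\tag{10}$$

Fix $h$ and $\epsilon>0$, and take $\delta$ from Lemma 2 with $B=\|h\|_w+1$. Let $\chi\in\mathcal H$ have all components equal to one on $[\delta,1-\delta]$. For small $\tau>0$, let $f_n^\pm$ be the sequences that (10) supplies for $h\pm\tau\chi$. Eventually $f_n^-\le h\le f_n^+$ on $[\delta,1-\delta]$. Lemma 2 gives
$$\limsup_n\|D_nh-\Lambda h\|\le2\tau\|\Lambda\chi\|+\epsilon.$$
Letting $\tau\downarrow0$ and then $\epsilon\downarrow0$ proves (a).

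Now assume (c), and let $(\mathcal B,\xi)$ be the limit of $(\alpha_n,\sqrt n(S_n-T(F)))$. By Le Cam's third lemma, $\sqrt n(S_n-T(F))$ converges under $F^{n,h}$ to the law of $\xi$ reweighted by $\exp(Z_h-\mathbb EZ_h^2/2)$. By regularity, the same sequence minus $D_nh$ converges to the law of $\xi$.

Tightness of both sequences makes $\{D_nh\}$ relatively compact. Distinct translates of a probability law are distinct, so $D_nh$ has a limit $Dh$. For each continuous linear functional $\phi$ on $\mathbb L$,
$$\mathbb E\exp\big(i\phi(\xi)+Z_h-\mathbb EZ_h^2/2\big)=e^{i\phi(Dh)}\,\mathbb Ee^{i\phi(\xi)}.\tag{11}$$
For positive integers $r$ and large $n$,
$$D_n(h/r)=D_{r^2n}(h)/r,\tag{12}$$
so $D(h/r)=Dh/r$. Substitute $h/r$ in (11) and compare terms of order $1/r$ as $r\to\infty$. This gives
$$\mathbb E[e^{i\phi(\xi)}Z_h]=i\phi(Dh)\,\mathbb Ee^{i\phi(\xi)}.$$
The left side is linear in $h$, and the last expectation is nonzero when $\|\phi\|$ is small. Hence $D$ is linear. ∎

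## 4 The changes-in-changes estimator

Take three independent samples: a treated group before treatment ($j=1$), and a control group before ($j=2$) and after ($j=3$). Write $Q=Q_3$. The counterfactual mean of Athey and Imbens (2006) and its estimator are
$$\theta=\mathbb E\,Q(F_2(X_{1i})),\qquad\hat\theta=\frac1n\sum_{i=1}^n\mathbb Q_n(\mathbb F_{n,2}(X_{1i})).$$
Here $\mathbb Q_n$ is the empirical qf of the third sample, and $\mathbb Q_n(0)$ is its minimum.

Athey and Imbens prove asymptotic normality for compactly supported smooth densities bounded away from zero. Chhor, D'Haultfœuille, L'Hour and Mugnier (2026) give sufficient conditions that allow unbounded variables. We adopt tail bounds of the kind they use, and find the exact condition needed elsewhere.

Assume that $F_2(X_{1i})$ has a continuous cdf $R$. Then $R$ is the P–P curve $F_1\circ Q_2$. Assume that near zero $R$ has a density $r$, and that
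$$r(u)\le Cu^{-b},\qquad|Q(u)|\le Cu^{-d},\qquad b,d\ge0,\quad b+d<1/2.\tag{13}$$
Assume the corresponding bounds near one, possibly with other exponents. For $t\ne0$ define a nonnegative measure on $(0,1)$ by
$$d\kappa_t(u)=\frac{R(u+t)-R(u)}t\,dQ(u).$$

**Theorem 6.** *Under these assumptions the following are equivalent.*

*(a) $\kappa_t$ converges vaguely on $(0,1)$ to a locally finite measure $\kappa$ as $t\to0$ through values of both signs.*

*(b) $(\alpha_n,\sqrt n(\hat\theta-\theta))$ has a centered Gaussian limit in distribution.*

*(c) $\theta$ admits a regular estimator.*

*When they hold, the bootstrap is consistent and*
$$\sqrt n(\hat\theta-\theta)\rightsquigarrow\int(\mathcal B_2-\mathcal B_3)\,d\kappa-\int\mathcal B_1\circ R\,dQ.$$

Condition (a) holds if either $R$ or $Q$ is continuously differentiable on $(0,1)$, even when the other has a singular component. It also holds if they have densities locally in $L^p$ and $L^q$, with $1/p+1/q=1$. By Fatou's lemma it fails if both have densities of order $|u-1/2|^{-1/2}$ near $1/2$. Absolute continuity of the P–P curve is therefore neither necessary nor sufficient here.

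*Proof.* For cdfs $G=(G_1,G_2,G_3)$ put
$$\Gamma_G=G_1\circ R\circ G_2^{-1}\circ G_3,\qquad G_2^{-1}(x)=\sup\{v\in[0,1]:G_2(v)\le x\}.$$
Let $\epsilon_n=1/(n\log n)$, and redefine
$$D_nf=\sqrt n\int_{[\epsilon_n,1-\epsilon_n]}(\Gamma_{I+f/\sqrt n}-R)\,dQ.$$
These maps are monotone, with signs $(1,-1,1)$. For $h\in\mathcal H$ the integrand vanishes near the endpoints. Hence, for large $n$, identity (12) holds and $D_nh=-\sqrt n(\theta(F^{n,h})-\theta)$.

The proofs of Theorems 3(ii) and 5 use only monotonicity, (3) and (12). It remains to verify (3), relate $D_n\alpha_n$ to $\hat\theta$, and identify differentiability with (a).

*Negligible tails.* We treat the left endpoint; the right is handled in the same way. By (13) we may choose $\gamma<1/2$ so that
$$\gamma>b+d,\qquad\frac{1-b}{2-2\gamma}>\frac12+d.$$
Suppose $\|G-I\|_w\le t=B/\sqrt n$, and put $v_n=(16t)^{1/(1-\gamma)}$. For small $u\ge v_n$ we have $tu^\gamma\le u/16$. Evaluating $G_2$ at $u\pm4tu^\gamma$ shows that $|G_2^{-1}(G_3(u))-u|\le4tu^\gamma$. Therefore (13) gives
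$$|\Gamma_G(u)-R(u)|\le Ctu^{\gamma-b}+Ctu^{\gamma(1-b)}\le Ctu^{\gamma-b}.$$
By monotonicity, both $\Gamma_G$ and $R$ are at most $Cv_n^{1-b}$ on $[0,v_n]$. Hence
$$\int_{[\epsilon_n,v_n]}(\Gamma_G+R)\,dQ\le Cv_n^{1-b}\epsilon_n^{-d}=o(n^{-1/2}).\tag{14}$$
Summing over dyadic intervals, the range $u\le\delta'$ contributes at most $C(\delta')^{\gamma-b-d}+o(1)$ to $|D_nf|$, uniformly over $\|f\|_w\le B$.

Now let $f$ and $g$ have norm at most $B$ and agree on $[\delta,1-\delta]$, where $\delta<\delta'/2$. For large $n$ they produce the same map $G_2^{-1}\circ G_3$ on $[\delta',1-\delta']$. That interval therefore contributes at most $2B\delta^\gamma\int_{[\delta',1-\delta']}dQ$ to $|D_nf-D_ng|$. Letting $\delta\downarrow0$ and then $\delta'\downarrow0$ proves (3).

*Representation of the estimator.* The cdf of $Q(F_2(X_{1i}))$ is $R\circ F_3$. Put $G=\mathbb G_n$. Almost surely, the empirical cdf of the summands of $\hat\theta$ is $[\mathbf 1(G_3>0)\Gamma_G]\circ F_3$. Integrating the difference of these cdfs gives
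$$\theta-\hat\theta=\int_{(0,1)}\big[\mathbf 1(G_3>0)\Gamma_G-R\big]\,dQ.$$
With probability tending to one, all $U_{3i}$ lie in $(\epsilon_n,1-\epsilon_n)$. The integrand is then $-R$ below $\epsilon_n$ and $1-R$ above $1-\epsilon_n$. By (13), these ranges contribute $o(n^{-1/2})$.

If $\|\alpha_n\|_w\le B$, then $G_3(u)=0$ implies $u\le v_n$, so (14) allows us to remove the indicator. Thus
$$\sqrt n(\theta-\hat\theta)=D_n\alpha_n+o_p(1).$$
The same argument applies to $\mathbb G_n^*$.

*Differentiability.* Let $h\in\mathcal H$ and $t=n^{-1/2}$. Then
$$(I+th_2)^{-1}\circ(I+th_3)=I+tg_t,$$
where $g_t\to h_3-h_2$ uniformly, with supports in a fixed compact subset of $(0,1)$. Continuity of $R$ gives
$$D_nh=\int h_1\circ R\,dQ+\int\frac{R(u+tg_t(u))-R(u)}t\,dQ(u)+o(1).\tag{15}$$

Assume (a). For small $t$, bound $g_t$ above and below by fixed compactly supported step functions close to $h_3-h_2$, whose breakpoints are not atoms of $\kappa$. A step of height $c\neq0$ on an interval $J$ contributes $c\,\kappa_{ct}(J)\to c\,\kappa(J)$. Since $R$ is nondecreasing, the second integral in (15) converges to $\int(h_3-h_2)\,d\kappa$. This proves differentiability and identifies the derivative.

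Conversely, assume differentiability and take $h_1=h_2=0$. The derivative is a positive linear functional of $h_3$, so it is integration against a locally finite measure $\kappa$. Let $J\subset(0,1)$ be a compact interval whose endpoints are not atoms of $\kappa$. Bounding $\pm\mathbf 1_J$ above and below by smooth compactly supported functions in (15) gives $\kappa_{\pm1/\sqrt n}(J)\to\kappa(J)$. Since $t\mapsto t\kappa_t(J)$ is nondecreasing, the convergence extends to all $t\to0$. This is (a). ∎
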